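\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{randomiep}{Random Affine IEP}

\newcommand{\Sym}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eig}{\mathcal{E}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\Id}{\mathcal{I}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{A Note on Exact Recovery for the Random Inverse Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real symmetric matrix with $n$ known, distinct eigenvalues can be recovered from Gaussian linear measurements by semidefinite programming. Candogan, Soh and Chandrasekaran showed that about $\binom{n+1}{2}-H_n$ measurements suffice, where $H_n$ is the harmonic number. Their proof relies on the geometry of the Schur--Horn orbitope and on the theory of phase transitions for random convex programs. We give a short proof from first principles. A summation by parts reduces recovery to sorting $n$ random points with a linear functional, and the probability that this can be done is found by inserting the points one at a time, as in a counting argument of Cover. The resulting bound is the exact probability of recovery for every $n\ge2$ and every number of measurements.
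\end{abstract}

\section{Introduction}\label{sec:intro}

An affine inverse eigenvalue problem (IEP) asks for a real symmetric matrix that has a given spectrum and obeys given linear equations. Let the spectrum $\Lambda$ consist of eigenvalues $\lambda_1>\dots>\lambda_q$ with multiplicities $m_1,\dots,m_q$, and let the equations define the affine space $\eig=\{X\in\Sym^n:\Tr(C_kX)=b_k,\ k=1,\dots,\ell\}$. Candogan, Soh and Chandrasekaran \cite{CSC} take the spectral projections of $X$ as unknowns and relax idempotence to positive semidefiniteness. This gives the convex set
\begin{equation*}
\Rel_1(\Lambda,\eig)=\Big\{(Z_1,\dots,Z_q)\in(\Sym^n)^q \;:\; Z_i\succeq0,\ \ \Tr(Z_i)=m_i,\ \ \sum_iZ_i=I,\ \ \sum_i\lambda_iZ_i\in\eig\Big\}.
\end{equation*}
Their main guarantee for this relaxation concerns the following instances.

\begin{randomiep}
Fix $X^\star\in\Sym^n$, $n\ge2$, whose spectrum $\Lambda$ consists of $n$ distinct eigenvalues. Let $G_1,\dots,G_\ell$ be independent $n\times n$ matrices with i.i.d.\ standard Gaussian entries, and define $\eig$ by $C_k=\frac12(G_k+G_k^T)$ and $b_k=\Tr(C_kX^\star)$. We say that \emph{recovery} occurs if the tuple of spectral projections of $X^\star$ is the only element of $\Rel_1(\Lambda,\eig)$.
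\end{randomiep}

This is the orthogonally invariant Gaussian model used in the proof in \cite{CSC}; note that $\Tr(C_kX)=\Tr(G_kX)$ for symmetric $X$. With $H_n=\sum_{j=1}^n1/j$, the result \cite[Proposition~3]{CSC} is that recovery occurs with high probability when $\ell>\binom{n+1}{2}-H_n$. We prove it in the explicit form
\begin{equation}\label{eq:goal}
\Prob(\text{recovery})\ \ge\ 1-e^{-t^2/(2H_n)}\qquad\text{whenever}\qquad t:=\ell-\tbinom{n+1}{2}+H_n>0 .
\end{equation}
The phrase ``with high probability'' is not quantified in \cite{CSC}, and some dependence on the margin $t$ is unavoidable: for the smallest admissible $\ell$, the probability of recovery tends to $1/2$. Our proof of \eqref{eq:goal} passes through a bound that is in fact an equality, so it yields every valid quantitative form of the guarantee.

The original proof combines four earlier results. These are a semidefinite description of the Schur--Horn orbitope \cite{DW}, the determination of its normal cones \cite{CC}, a general recovery theorem for Gaussian measurements \cite{ALMT,CRPW}, and the computation of the statistical dimension of the cone of sorted vectors \cite{ALMT}. The recovery theorem rests in turn on Gordon's comparison inequality, or on the conic kinematic formula and the concentration of intrinsic volumes. Its usual form \cite[Theorem~II]{ALMT} requires a margin of order $n$, which swamps $H_n$, so one needs the refined version in \cite[Section~7.1]{ALMT}.

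The proof in Section~\ref{sec:proof} uses none of these results and is complete within that section. The idea is to spend $\binom n2$ of the measurements on cancelling the off-diagonal entries. What remains is a question about $n$ i.i.d.\ points, and $H_n$ appears because the $j$th point has $j$ possible positions among its predecessors. Section~\ref{sec:complements} is not needed for the guarantee. It shows that our bound is exact, gives some numerical values, and includes for completeness a proof of the two duality statements of \cite{CSC}.

\paragraph{Connection to counting orderings} The number of orderings of $n$ generic points that are induced by linear functionals was found by Cover \cite{Cover}. Proposition~\ref{prop:count} is his theorem in probabilistic notation, and the recurrence by which we prove it is also his. Converting such a count into a probability by symmetry goes back to Wendel \cite{Wendel}. The closest work is that of Kabluchko, Vysotsky and Zaporozhets \cite{KVZ} on random walk bridges and of Godland and Kabluchko \cite{GK} on permutohedra. They obtain the same probabilities, as sums of Stirling numbers, from characteristic polynomials of hyperplane arrangements; the link with sums of Bernoulli variables also appears in \cite{KVZ}. Recent approaches to the random walk formulas use wall crossing \cite{KT} and valuations \cite{BZ}. Proposition~\ref{prop:unique} adapts the classical proof of eigenvalue inequalities by doubly stochastic matrices, as in \cite{HW}. The contribution of this note is the direct passage from the semidefinite relaxation to Cover's count, which removes the conic geometry from the proof.

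\section{Recovery for Random Affine IEPs}\label{sec:proof}

\subsection{From Sorted Diagonal Matrices to Uniqueness}

We begin with a deterministic condition for recovery.

\begin{proposition}\label{prop:unique}
Let $X^\star=\diag(\lambda_1,\dots,\lambda_n)\in\eig$ with $\lambda_1>\dots>\lambda_n$. If the span of $C_1,\dots,C_\ell$ contains a matrix $Y=\diag(y_1,\dots,y_n)$ with $y_1>\dots>y_n$, then $\Rel_1(\Lambda,\eig)=\{(e_1e_1^T,\dots,e_ne_n^T)\}$.
\end{proposition}

\begin{proof}
The displayed tuple is feasible. Let $(Z_1,\dots,Z_n)$ be any feasible tuple and put $D_{ij}=(Z_j)_{ii}$. The matrix $D$ is nonnegative, and its rows and columns sum to one. Since $X^\star$ and $\sum_j\lambda_jZ_j$ both lie in $\eig$, they have the same inner product with $Y$. Summing by parts in both indices gives
\begin{equation*}
0=\sum_{i,j}y_i\lambda_j\,(I-D)_{ij}
=\sum_{s,s'=1}^{n-1}(y_s-y_{s+1})(\lambda_{s'}-\lambda_{s'+1})\Big[\min(s,s')-\sum_{i\le s,\ j\le s'}D_{ij}\Big].
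\end{equation*}
There are no boundary terms because the rows and columns of $I-D$ sum to zero. Every bracket is nonnegative, so every bracket vanishes. The brackets are the sums over the upper-left corners of $I-D$, and hence $D=I$. Thus $Z_j$ is positive semidefinite with diagonal $e_j$, which forces $Z_j=e_je_j^T$.
\end{proof}

\subsection{Counting Orderings}

Let $a_1,\dots,a_n$ lie in a Euclidean space $U$. A vector $u\in U$ \emph{induces} the ordering $\pi$ if $\langle u,a_{\pi(1)}\rangle>\dots>\langle u,a_{\pi(n)}\rangle$. Let $\xi_1,\xi_2,\dots$ be independent $0/1$ variables with $\Prob(\xi_j=1)=1/j$, and set
\begin{equation*}
K_n=1+\xi_3+\dots+\xi_n .
\end{equation*}
In particular $K_2=1$ and $K_n<n$.

\begin{proposition}[Cover]\label{prop:count}
Let $n\ge2$ and $\dim U=r$, and let $a_1,\dots,a_n\in U$ be random points with a joint density (no condition is imposed if $r=0$). Almost surely, the fraction of the $n!$ orderings that are induced equals $p(n,r):=\Prob(K_n\ge n-r)$.
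\end{proposition}

\begin{proof}
If $r=0$ both quantities are zero. If $r\ge1$ the points are almost surely distinct, so for $n=2$ both quantities are one. Let $n\ge3$ and $r\ge1$, and use induction on $n$.

Fix an induced ordering of $a_1,\dots,a_{n-1}$, and let $u$ range over the open convex set of vectors that induce it. The values $\langle u,a_i\rangle$, $i<n$, divide the line into $n$ gaps, and $\langle u,a_n\rangle$ either falls in a gap or ties with one value. If it can fall in two different gaps, then by continuity it can tie with each value between them. If it can tie with $\langle u,a_i\rangle$, then it can fall in both neighboring gaps: move $u$ slightly along $\pm(a_n-a_i)$. So the attainable gaps are consecutive, and their number is one more than the number of attainable ties. Summing over the induced orderings of $a_1,\dots,a_{n-1}$, we find that the number of induced orderings of all $n$ points is
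\begin{equation*}
Q=Q_0+Q_1+\dots+Q_{n-1}.
\end{equation*}
Here $Q_0$ counts the induced orderings of $a_1,\dots,a_{n-1}$, and $Q_i$ counts those induced by a vector in the hyperplane $(a_n-a_i)^\perp$.

By induction, $Q_0=(n-1)!\,p(n-1,r)$ almost surely. Conditionally on $a_n-a_i$, the points $a_1,\dots,a_{n-1}$ still have a joint density, and so do their projections onto $(a_n-a_i)^\perp$. Hence $Q_i=(n-1)!\,p(n-1,r-1)$ almost surely, and
\begin{equation*}
\frac{Q}{n!}=\frac1n\,\Prob(K_{n-1}\ge n-r-1)+\Big(1-\frac1n\Big)\Prob(K_{n-1}\ge n-r)=\Prob(K_n\ge n-r).\qedhere
\end{equation*}
\end{proof}

\subsection{The Recovery Guarantee}

\begin{theorem}\label{thm:main}
Consider a random affine IEP, and let $d=\binom{n+1}{2}-\ell$. Then
\begin{equation}\label{eq:main}
\Prob(\mathrm{recovery})\ \ge\ \Prob(K_n\ge d).
\end{equation}
If $\ell=\binom{n+1}{2}-H_n+t$ with $t>0$, the right-hand side is at least $1-e^{-t^2/(2H_n)}$.
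\end{theorem}

\begin{proof}
An orthogonal change of basis preserves the law of the $C_k$, so we may take $X^\star=\diag(\lambda_1,\dots,\lambda_n)$. Condition on the off-diagonal entries of the $C_k$. They determine the space
\begin{equation*}
U=\Big\{u\in\R^\ell:\ \sum_ku_kC_k\text{ is diagonal}\Big\},
\end{equation*}
which is the kernel of a $\binom n2\times\ell$ Gaussian matrix and almost surely has dimension $r=\max(n-d,0)$. Let $a_i$ be the orthogonal projection of $((C_1)_{ii},\dots,(C_\ell)_{ii})$ onto $U$, so that
\begin{equation*}
\sum_ku_kC_k=\diag(\langle u,a_1\rangle,\dots,\langle u,a_n\rangle)\qquad\text{for }u\in U.
\end{equation*}
By Proposition~\ref{prop:unique}, recovery occurs whenever the identity ordering of $a_1,\dots,a_n$ is induced. The diagonal entries are independent of the off-diagonal ones, so the $a_i$ are i.i.d.\ standard Gaussian vectors in $U$. All orderings are therefore equally likely to be induced. By Proposition~\ref{prop:count}, their common probability is $\Prob(K_n\ge\min(d,n))=\Prob(K_n\ge d)$. This proves \eqref{eq:main}.

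The last claim is a Chernoff bound. If $K_n<d$, then $\xi_1+\dots+\xi_n=K_n+\xi_2\le d=H_n-t$. So for $\theta=t/H_n$,
\begin{equation*}
\Prob(K_n<d)\le e^{\theta d}\prod_{j=1}^n\Big(1+\frac{e^{-\theta}-1}{j}\Big)\le e^{\theta d+H_n(-\theta+\theta^2/2)}=e^{-t^2/(2H_n)}.\qedhere
\end{equation*}
\end{proof}

\section{Complements and Illustrations}\label{sec:complements}

\subsection{Exactness of the Bound}

The next result shows that nothing was lost in Section~\ref{sec:proof}. We use the separation theorem in the following form: an affine space that misses the relative interior of a nonempty convex set lies in a hyperplane that has the set on one side \cite[Theorem~11.2]{Rock}.

\begin{proposition}\label{prop:exact}
Equality holds in \eqref{eq:main}.
\end{proposition}

\begin{proof}
Keep the notation of the preceding proof, and suppose that recovery occurs. We show that, outside a null event, the identity ordering is induced.

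Let $\mathcal O$ be the convex hull of the symmetric matrices with spectrum $\Lambda$. A point of $\mathcal O\cap\eig$ lifts to a point of $\Rel_1(\Lambda,\eig)$ by averaging spectral projections, so $\mathcal O\cap\eig=\{X^\star\}$. The matrices with spectrum $\Lambda$ lie on a sphere in the Frobenius norm, and there is more than one of them, so $X^\star$ is not in the relative interior of $\mathcal O$. Separation gives a nonzero $Y=\sum_ku_kC_k$ with $\Tr(YX)\le\Tr(YX^\star)$ for all $X\in\mathcal O$.

For $i<j$ and a unit vector $v$ in the span of $e_i,e_j$, the matrix $X^\star+(\lambda_i-\lambda_j)(vv^T-e_ie_i^T)$ has spectrum $\Lambda$. Hence $v^TYv\le Y_{ii}$ for all such $v$, which gives $Y_{ij}=0$ and $Y_{jj}\le Y_{ii}$. Thus $u$ is a nonzero vector of $U$ with $\langle u,a_s-a_{s+1}\rangle\ge0$ for all $s<n$.

It remains to break ties. Almost surely, any $r$ or fewer of the differences $a_s-a_{s+1}$ are linearly independent. At most $r-1$ of them can then be orthogonal to $u$, and these are independent. Choose $w\in U$ whose inner product with each of these is one. For small $\varepsilon>0$, the vector $u+\varepsilon w$ induces the identity ordering.
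\end{proof}

The mean and variance of $K_n$ are both $H_n+O(1)$. With $t=H_n-d$ and $\Phi$ the standard normal distribution function, the central limit theorem for bounded independent summands gives
\begin{equation*}
\Prob(\text{recovery})=\Phi\big(t/\sqrt{H_n}\big)+o(1)\qquad\text{as }n\to\infty,\text{ uniformly in }\ell .
\end{equation*}
The probability therefore tends to one if and only if $t/\sqrt{\log n}\to+\infty$, which is also exactly when the bound \eqref{eq:goal} tends to one. For the least integer $\ell>\binom{n+1}{2}-H_n$ we have $0<t\le1$, and the limit is $1/2$.

\subsection{Numerical Illustrations}

The formula is easy to evaluate by hand. Recovery is almost sure for $d\le1$, as one expects, since the spectrum already determines the trace. Its probability is $1-2/n$ for $d=2$ and $1-2H_{n-1}/n$ for $d=3$. For $n=5$ the generating function of $K_5$ is $x(x+2)(x+3)(x+4)/60$, which gives the following values.
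\begin{center}
\begin{tabular}{c|ccccc}
$\ell$ & $\le10$ & $11$ & $12$ & $13$ & $\ge14$\\ \hline
$\Prob(\text{recovery})$ & $0$ & $1/60$ & $1/6$ & $3/5$ & $1$
\end{tabular}
\end{center}
For $n=11$, the choice $\ell=63$ exceeds $\binom{12}{2}-H_{11}\approx62.98$, and recovery has probability $1-2H_{10}/11\approx0.47$.

\subsection{Certificates of Infeasibility}

The other two results proved in \cite{CSC}, Propositions~2 and~4 there, are theorems of the alternative for an arbitrary affine IEP. Both follow from one separation. The mechanism is standard: a constraint on the norm of the unknowns ensures strong duality \cite{JH}.

Regard the entries of $Z_1,\dots,Z_q$ as indeterminates, and let $\Sigma$ be the cone of sums of squares. Let $\mathcal A$ be the linear span of the affine polynomials that define the equality constraints of $\Rel_1(\Lambda,\eig)$. The space $\Id_1$ is spanned by $\mathcal A$ and the entries of the matrices $Z_i^2-Z_i$. The space $\Id_2$ is spanned by $\Id_1$ and the products of elements of $\mathcal A$ with affine polynomials. A point of $\Rel_1(\Lambda,\eig)$ belongs to $\Rel_2(\Lambda,\eig)$ if there is a positive semidefinite block operator $(\mathcal W_{i,j})$ on $(\Sym^n)^q$ such that every element of $\Id_2$ vanishes at the point once each product $\Tr(AZ_i)\Tr(BZ_j)$ is replaced by $\Tr(A\,\mathcal W_{i,j}(B))$. Equation~(8) of \cite{CSC} lists these conditions for a spanning set of $\Id_2$.

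\begin{proposition}
For $\nu\in\{1,2\}$, the set $\Rel_\nu(\Lambda,\eig)$ is empty if and only if $-1\in\Id_\nu+\Sigma$.
\end{proposition}

\begin{proof}
We work in the space of polynomials of degree at most two, where the elements of $\Sigma$ are sums of squares of affine polynomials. Suppose that $-1\notin\Id_\nu+\Sigma$. This convex cone is then not the whole space, so some nonzero linear functional $L$ is nonnegative on it, and $L$ vanishes on $\Id_\nu$. Note that $\sum_i\Tr(Z_i^2)-n\in\Id_1$. If $L(1)=0$, it follows that $L$ vanishes on the square of every indeterminate, and Cauchy--Schwarz gives $L=0$. We may therefore normalize $L(1)=1$. Applying $L$ entrywise, we have $v^TL(Z_i)v=L(\|Z_iv\|^2)\ge0$. So $(L(Z_1),\dots,L(Z_q))$ lies in $\Rel_\nu(\Lambda,\eig)$, with $\mathcal W_{i,j}(B)=L(\Tr(BZ_j)Z_i)$ when $\nu=2$.

Conversely, given $\bar Z\in\Rel_\nu(\Lambda,\eig)$, it suffices to find a functional $L$ with $L(1)=1$ that vanishes on $\Id_\nu$ and is nonnegative on squares. For $\nu=1$, draw $\tau$ uniformly from $[0,1]$ and let $P_i$ be the spectral projection of $\bar Z_i$ for the interval $(\tau,1]$. Then $P_i^2=P_i$, and $\mathbb EP_i=\bar Z_i$ because $0\preceq\bar Z_i\preceq I$. So $L(g)=\mathbb E\,g(P_1,\dots,P_q)$ works. For $\nu=2$, let $L$ be the substitution in the definition of $\Rel_2$, which is nonnegative on squares of linear forms. Every affine $g$ differs from a linear form $h$ by a scalar multiple of $\sum_i\Tr(Z_i)-n$. Hence $g^2-h^2\in\Id_2$ and $L(g^2)=L(h^2)\ge0$.
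\end{proof}

\section{Conclusions}

Up to a null event, the relaxation $\Rel_1$ solves a random affine IEP exactly when $n$ Gaussian points can be put in a prescribed order by a linear functional. This gives an elementary proof of the guarantee of \cite{CSC}, together with the exact probability of success.

Two questions are not addressed by our argument. When $X^\star$ has repeated eigenvalues, the natural certificate is block diagonal with the spectra of its blocks in order, and it is not clear that a finite count still determines the probability. It would also be interesting to know how many more measurements can be spared by using $\Rel_2$, since Proposition~\ref{prop:exact} shows that the saving achieved by $\Rel_1$ is only logarithmic in $n$.

\end{document}
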